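# Selling Baskets in Budget-Constrained Product-Mix Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the seller in a budget-constrained Product-Mix auction can gain by offering baskets, that is, divisible mixtures of the goods with prices of their own. With a fixed supply of $n$ goods, baskets raise the optimal revenue by a factor of at most $2-1/n$, and this factor is attained. When $n$ is part of the input, it is NP-hard to tell a factor close to $2$ from a factor close to $1$. For fixed supply and fixed $n$ we give a polynomial-time approximation scheme, while exact optimization is NP-hard for two goods. With linear costs in place of a fixed supply, the factor can approach the number of bids.

## 1 Introduction

The arctic Product-Mix auction of Klemperer (2018) sells divisible goods to bidders with budgets. Fichtl (2022) proved that a finite list of candidate prices contains a revenue-maximizing price vector for it. That analysis takes the list of goods as given. In the intended applications, however, the goods are financial assets issued by the seller, who could also issue a security consisting of several of them in fixed proportions. Values are linear, so the submitted bids already say what such a security is worth to each bidder. We ask whether offering it can pay.

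The goods are $1,\dots,n$, and $\mathcal B$ is a finite family of bids. A bid consists of per-unit values $\mathbf b\in\mathbb R^n_{\ge0}$ and a budget $\beta(\mathbf b)>0$. Every good has positive value for some bid. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $|\mathbf x|=\sum_i x_i$.

A *basket* is a vector $\mathbf y\in\mathbb R^n_{\ge0}$, normalized to be what one unit of money buys. A *menu* $Y$ is a finite set of baskets. Bidders may divide their money freely among the baskets, and there is no resale. An *outcome* is a menu together with payments $t_{\mathbf b\mathbf y}\ge0$ satisfying $\sum_{\mathbf y}t_{\mathbf b\mathbf y}\le\beta(\mathbf b)$. We say that $\mathbf b$ *buys* $\mathbf y$ if $t_{\mathbf b\mathbf y}>0$.

The outcome is *envy-free* if every bidder maximizes the utility $\sum_{\mathbf y}t_{\mathbf b\mathbf y}(\langle\mathbf b,\mathbf y\rangle-1)$ within their budget. Equivalently:

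1. If $\mathbf b$ buys $\mathbf y$, then $\langle\mathbf b,\mathbf y\rangle\ge1$ and $\langle\mathbf b,\mathbf y\rangle\ge\langle\mathbf b,\mathbf y'\rangle$ for all $\mathbf y'\in Y$.
2. If $\langle\mathbf b,\mathbf y\rangle>1$ for some $\mathbf y\in Y$, then $\mathbf b$ spends its whole budget.

We call an outcome *ordinary* if $Y=\{\mathbf e_1/p_1,\dots,\mathbf e_n/p_n\}$ for some prices $\mathbf p\in\mathbb R^n_{>0}$. The ordinary envy-free outcomes are exactly those considered by Fichtl.

An outcome has total payment $T=\sum t_{\mathbf b\mathbf y}$ and uses the bundle $\mathbf x=\sum t_{\mathbf b\mathbf y}\,\mathbf y$. Its revenue is $T-\psi(\mathbf x)$, where $\psi$ is the seller's convex cost function. We mainly study a *fixed supply* $\mathbf s\in\mathbb R^n_{>0}$, for which $\psi(\mathbf x)$ is $0$ if $\mathbf x\le\mathbf s$ and $+\infty$ otherwise. The seller's problem is then
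$$
R^*(\mathbf s)=\sup\Big\{\sum_{\mathbf b,\mathbf y}t_{\mathbf b\mathbf y}\;:\;(Y,t)\text{ envy-free},\ \sum_{\mathbf b,\mathbf y}t_{\mathbf b\mathbf y}\,\mathbf y\le\mathbf s\Big\}.\tag{1}
$$
Let $R(\mathbf s)$ be the corresponding optimum over ordinary outcomes.

## 2 Contribution

For fixed supply, Finster, Goldberg and Lock (2025) showed that the competitive equilibrium earns $R(\mathbf s)$, so a seller who only chooses prices gains nothing from market power. Our main result is that a seller who also chooses baskets can gain, and that the largest possible ratio $R^*(\mathbf s)/R(\mathbf s)$ is exactly $2-1/n$.

We then study the computation of (1). If $n$ is unbounded and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm has a constant approximation factor below $2$, the factor obtained by ignoring baskets. If $n$ is fixed, a list of candidate ways to package the supply, which does not depend on the bids, always contains a nearly optimal one. Exact optimization is NP-hard for two goods. Finally, we determine the largest possible gain under linear costs.

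To our knowledge, baskets have not been studied in this auction. Recent work computes competitive equilibria for a given list of goods (Baldwin, Klemperer and Lock, 2026; Garg, Lock and Vazirani, 2026; Garg, Taherijam and Vazirani, 2026). The best bound on our ratio that we can derive from earlier results is $2$. The competitive equilibrium coincides with the first-price pacing equilibrium (Conitzer et al., 2022), which earns at least half of the revenue available with personalized prices (Caragiannis, Ipsen and Skoulakis, 2026; see Abrams, 2006, for a single good). From arguments of this kind we take the division of bidders into those who must exhaust their budgets and the others. Against personalized prices the factor $2$ is already tight for one good, so a sharper bound has to use envy-freeness.

Baskets resemble lotteries, which can raise revenue without bound when supply is unlimited (Briest et al., 2010; Hart and Nisan, 2019). Dobzinski et al. (2015) study equilibria after bundling indivisible goods. For second-price auctions without budgets, optimal fractional bundling is a linear program (Emek et al., 2012; Miltersen and Sheffet, 2012), in contrast to our hardness results.

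## 3 The Gain from Baskets

Our bound compares payments for the same bundle, so its first part does not depend on the cost function.

**Theorem 3.1.** *If an envy-free outcome has total payment $T$ and uses the bundle $\mathbf x$, then some ordinary envy-free outcome uses $\mathbf x$ and has total payment at least $T/(2-1/n)$. In particular,*
$$R^*(\mathbf s)\le\Big(2-\frac1n\Big)R(\mathbf s).$$
*For every $n$ there is an instance in which equality holds and is reached by adding at most one basket to the $n$ goods.*

We use the following known facts. Existence is due to Chen, Ye and Zhang (2007). Uniqueness and optimality are Theorem 1 of Finster, Goldberg and Lock (2025). A strongly polynomial algorithm is given by Garg, Taherijam and Vazirani (2026).

**Proposition 3.2.** *For every supply $\mathbf s\in\mathbb R^n_{>0}$ there is a unique vector $\mathbf p\in\mathbb R^n_{>0}$ of clearing prices, at which some ordinary envy-free outcome uses exactly $\mathbf s$. We have $R(\mathbf s)=\langle\mathbf p,\mathbf s\rangle$. For rational data, the prices and the outcome can be computed in polynomial time.*

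To earn more than this, the seller must sell to bidders whose values do not exceed the clearing prices. The average basket of these bidders is available to everyone, which forces the seller to give away goods to the other bidders as well. The next lemma provides weights with which to count these goods.

**Lemma 3.3.** *Let $n\ge2$ and $\mathbf u\in\mathbb R^n_{\ge0}$ with $|\mathbf u|=1$. There is a vector $\mathbf f$ such that:*

*(a) $0\le f_i\le n/(n-1)$ for all $i$;*

*(b) $\langle\mathbf f,\mathbf u\rangle\ge1/(n-1)$;*

*(c) if $\mathbf b,\mathbf y\in\mathbb R^n_{\ge0}$ satisfy $\langle\mathbf b,\mathbf y\rangle\ge\langle\mathbf b,\mathbf u\rangle$ and $b_i=\max_jb_j>0$, then $\langle\mathbf 1+\mathbf f,\mathbf y\rangle\ge f_i$.*

*Proof.* Let $\alpha=\min_ju_j\le1/n$ and set
$$f_i=\min\Big\{\frac{u_i}{1-u_i},\ \frac{u_i+\alpha}{1-\alpha}\Big\},$$
where the first term is $+\infty$ if $u_i=1$. The first term is at most the second if and only if $u_i^2\le\alpha$. Both terms are at least $u_i/(1-\alpha)$, so
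$$f_i\ge\frac{u_i}{1-\alpha}\qquad\text{and}\qquad1+f_i\ge\frac1{1-\alpha}.\tag{2}$$

Since $n\ge2$, we have $u_i+\alpha\le1$. Thus $f_i\le1/(1-\alpha)\le n/(n-1)$, which proves (a).

For (b), let $u_k$ be a largest coordinate. If $u_k^2\le\alpha$, the Cauchy–Schwarz inequality gives
$$\langle\mathbf f,\mathbf u\rangle=\sum_i\frac{u_i^2}{1-u_i}\ge\frac1{\sum_i(1-u_i)}=\frac1{n-1}.$$
Otherwise $f_k=(u_k+\alpha)/(1-\alpha)$. After leaving out one smallest coordinate, the other $n-1$ coordinates sum to $1-\alpha$. Hence $\sum_iu_i^2\ge(1-\alpha)^2/(n-1)$ and $u_k\ge(1-\alpha)/(n-1)$. Together with (2), this yields
$$\langle\mathbf f,\mathbf u\rangle\ge\frac{\sum_iu_i^2+\alpha u_k}{1-\alpha}\ge\frac{1-\alpha}{n-1}+\frac{\alpha}{n-1}=\frac1{n-1}.$$

For (c), suppose first that $y_i\ge u_i$. Then $\langle\mathbf 1+\mathbf f,\mathbf y\rangle\ge(1+f_i)u_i\ge f_i$, because $f_i(1-u_i)\le u_i$.

Now suppose that $y_i<u_i$, and let $J=\{j:y_j>u_j\}$. We have
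$$0<b_i(u_i-y_i)\le\sum_{j\ne i}b_j(y_j-u_j)\le b_i\sum_{j\in J}(y_j-u_j).$$
So $J$ is nonempty, and $|\mathbf y|\ge y_i+\sum_{j\in J}y_j\ge u_i+\sum_{j\in J}u_j\ge u_i+\alpha$. By (2), $\langle\mathbf 1+\mathbf f,\mathbf y\rangle\ge(u_i+\alpha)/(1-\alpha)\ge f_i$. ∎

*Proof of Theorem 3.1.* Goods with $x_i=0$ occur in no purchased basket. We give them prohibitive prices and disregard them, which only lowers $n$. If at most one good remains, all purchased baskets coincide and the claim is immediate. So assume $n\ge2$ and $\mathbf x>0$.

Consider the clearing outcome for the supply $\mathbf x$, and choose the units of the goods so that all clearing prices equal $1$. Its total payment is $|\mathbf x|$. Call a bid *high* if $\max_ib_i>1$ and *low* otherwise. In the clearing outcome, a high bid $\mathbf b$ spends its whole budget on goods that maximize $b_i$. Let $\gamma_{\mathbf bi}$ be the fraction that it spends on good $i$.

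Now return to the given outcome. Let $t_{\mathbf b}$ be the payment of $\mathbf b$, and put
$$a_i=\sum_{\mathbf b\text{ high}}\gamma_{\mathbf bi}\,t_{\mathbf b}\le\sum_{\mathbf b\text{ high}}\gamma_{\mathbf bi}\,\beta(\mathbf b)\le x_i.$$
The high bids pay $A=\sum_ia_i\le|\mathbf x|$, and the low bids pay $L=T-A$. We may assume $L>0$.

Let $\mathbf z$ be the total bundle of the low bids. A basket $\mathbf y$ bought by a low bid $\mathbf b$ has $|\mathbf y|\ge\langle\mathbf b,\mathbf y\rangle\ge1$, so $|\mathbf z|\ge L$. Therefore $\mathbf u=\mathbf z/|\mathbf z|$ satisfies $\mathbf u\le\mathbf z/L$, and $\mathbf z/L$ is a convex combination of baskets on the menu. By envy-freeness, $\langle\mathbf b,\mathbf y\rangle\ge\langle\mathbf b,\mathbf u\rangle$ whenever a bid $\mathbf b$ buys $\mathbf y$.

Take $\mathbf f$ from Lemma 3.3. By (c), every basket bought by a high bid $\mathbf b$ satisfies $\langle\mathbf 1+\mathbf f,\mathbf y\rangle\ge\sum_i\gamma_{\mathbf bi}f_i$. Summing over all purchases and using (b), we get
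$$|\mathbf x|+\langle\mathbf f,\mathbf x\rangle\ge\langle\mathbf 1+\mathbf f,\mathbf z\rangle+\sum_ia_if_i\ge\frac n{n-1}L+\sum_ia_if_i.$$
By (a) and $a_i\le x_i$,
$$\frac n{n-1}L\le|\mathbf x|+\sum_if_i(x_i-a_i)\le|\mathbf x|+\frac n{n-1}\big(|\mathbf x|-A\big).$$
This rearranges to $T=L+A\le(2-1/n)|\mathbf x|$.

It remains to show tightness for $n\ge2$. Let $\mathbf s=\mathbf 1$. Take the bids $n\mathbf e_1,\dots,n\mathbf e_n$ with budget $1$ each, and the bid $\mathbf 1$ with budget $n-1$. At the prices $\mathbf 1$, the first $n$ bids buy the whole supply and the last one is content with nothing. So $R(\mathbf s)=n$ by Proposition 3.2.

Now price every good at $n$ and add the basket $\mathbf 1/n$. It is envy-free for the bid $n\mathbf e_i$ to spend its budget on good $i$, and for the last bid to spend its budget on the basket. This uses $1/n+(n-1)/n=1$ unit of each good and earns $2n-1$. ∎

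When costs absorb most of the payments, a small change in payments can be a large change in revenue. Two goods then suffice for an arbitrarily large gain.

**Proposition 3.4.** *Suppose there are $m\ge2$ bids and $\psi(\mathbf x)=\langle\mathbf c,\mathbf x\rangle$ with $\mathbf c\ge0$. No envy-free outcome has more than $m$ times the optimal ordinary revenue. The factor $m$ cannot be lowered, even for $n=2$.*

The proof is in Appendix A.

## 4 The Algorithm

We return to a fixed supply $\mathbf s$. A *packaging* $P$ is a finite family of bundles, called *lots*, whose sum is at most $\mathbf s$. We treat each nonzero lot $\mathbf z$ as a divisible good in unit supply, with value $\langle\mathbf b,\mathbf z\rangle$ for the bid $\mathbf b$. Proposition 3.2 gives clearing prices $\pi_{\mathbf z}$ for the lots. It thus gives an envy-free outcome with baskets $\mathbf z/\pi_{\mathbf z}$ and revenue $C(P)=\sum_{\mathbf z}\pi_{\mathbf z}$.

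Adding a lot never lowers $C(P)$. Indeed, the new lot could be given a prohibitive price, and clearing prices are optimal.

Algorithm 1 evaluates $C(P)$ on a finite list of packagings. We choose units so that $\mathbf s=\mathbf 1$.

> **Algorithm 1: candidate_packagings**
>
> **Input:** Bids $\mathcal B$ and an accuracy $\varepsilon\in(0,1)$.
> **Output:** An envy-free outcome using at most $\mathbf 1$.
>
> 1. Set $N=\lceil6/\varepsilon\rceil$, $\delta=1/N^2$ and $\lambda=1+2\delta$.
> 2. Let $G$ consist of the numbers $\delta(1+\delta)^j$ for $j=0,1,\dots$, up to and including the first one that is at least $nN$. Let $K$ be the number of points in $G^n$.
> 3. For each family $(k_{\mathbf g})_{\mathbf g\in G^n}$ of nonnegative integers with sum at most $NK$, form the lots $k_{\mathbf g}\,\mathbf g/(\lambda NK)$. If their sum is at most $\mathbf 1$, compute their clearing outcome.
> 4. Return the outcome with the largest revenue.

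**Theorem 4.1.** *For a fixed supply $\mathbf s$, Algorithm 1 earns at least $(1-\varepsilon)R^*(\mathbf s)$. Its list of packagings does not depend on the bids. For fixed $n$ and $\varepsilon$, it runs in polynomial time.*

Rounding a menu to a grid is a familiar step in lottery pricing (see Dughmi, Han and Nisan, 2014). Here it may cause bidders to switch baskets and overdraw the supply. We repair this by letting the rounded baskets clear.

Call an outcome *$\lambda$-admissible*, for $\lambda\ge1$, if whenever $\mathbf b$ buys $\mathbf y$ we have
$$\langle\mathbf b,\mathbf y\rangle\ge1\qquad\text{and}\qquad\lambda\langle\mathbf b,\mathbf y\rangle\ge\langle\mathbf b,\mathbf y'\rangle\quad\text{for all }\mathbf y'\in Y.$$
Nobody is required to exhaust their budget, so lowering payments preserves admissibility. The following lemma is a robust form of the optimality statement in Proposition 3.2.

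**Lemma 4.2.** *Consider a $\lambda$-admissible outcome with total payment $T$. Let $T_{\mathbf y}=\sum_{\mathbf b}t_{\mathbf b\mathbf y}$, and let $P$ consist of the lots $T_{\mathbf y}\,\mathbf y$. Then for every integer $N\ge1$,*
$$C(P)\ge\lambda^{-N}(1-1/N)\,T.$$
*In particular, $C(P)\ge T$ if $\lambda=1$.*

*Proof.* Disregard baskets with $T_{\mathbf y}=0$. Write the clearing price of the lot $T_{\mathbf y}\mathbf y$ as $\rho_{\mathbf y}T_{\mathbf y}$, and fix $\theta\in(0,1]$.

Suppose that in the given outcome $\mathbf b$ buys a basket $\mathbf y$ with $\rho_{\mathbf y}<\theta/\lambda$. Then $\langle\mathbf b,\mathbf y\rangle/\rho_{\mathbf y}>\lambda\langle\mathbf b,\mathbf y\rangle/\theta$. The right-hand side is at least $1$, and it is at least $\langle\mathbf b,\mathbf y'\rangle/\rho_{\mathbf y'}$ whenever $\rho_{\mathbf y'}\ge\theta$. So in the clearing outcome, $\mathbf b$ spends its whole budget on lots with $\rho_{\mathbf y'}<\theta$. Summing over these bids gives
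$$\sum_{\rho_{\mathbf y}<\theta}\rho_{\mathbf y}T_{\mathbf y}\ge\sum_{\rho_{\mathbf y}<\theta/\lambda}T_{\mathbf y}.$$
Every other lot earns at least $\theta T_{\mathbf y}$, so
$$C(P)\ge\theta\Big(T-\sum_{\theta/\lambda\le\rho_{\mathbf y}<\theta}T_{\mathbf y}\Big).$$
For $\theta=1,\lambda^{-1},\dots,\lambda^{-(N-1)}$ the intervals $[\theta/\lambda,\theta)$ are disjoint. For one of them the last sum is therefore at most $T/N$, which proves the bound. For $\lambda=1$, let $N\to\infty$. ∎

In particular, $R^*(\mathbf s)$ is the supremum of $C(P)$ over all packagings.

*Proof of Theorem 4.1.* The list depends only on $n$ and $\varepsilon$ once $\mathbf s=\mathbf 1$, and each entry is evaluated in polynomial time by Proposition 3.2. So it suffices to show that for every packaging $P$, some listed $P'$ has $C(P')\ge(1-\varepsilon)C(P)$.

By adding a lot, we may assume that the lots of $P$ sum to $\mathbf 1$. Dividing all values and budgets by a common number divides all clearing revenues by that number, so we may also assume $C(P)=1$. The clearing outcome of $P$ then satisfies
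$$\sum_{\mathbf y}T_{\mathbf y}=1\qquad\text{and}\qquad\sum_{\mathbf y}T_{\mathbf y}\,\mathbf y=\mathbf 1.$$
Thus $\mathbf 1$ is a convex combination of baskets, and $\langle\mathbf b,\mathbf 1\rangle\le\langle\mathbf b,\mathbf y\rangle$ whenever $\mathbf b$ buys $\mathbf y$.

Delete all baskets with $|\mathbf y|>nN$, together with the payments for them. Since $\sum_{\mathbf y}T_{\mathbf y}|\mathbf y|=n$, this loses at most $1/N$. Round each remaining basket up to the nearest point $\hat{\mathbf y}\in G^n$, keeping the payments. Then
$$\mathbf y\le\hat{\mathbf y}\le(1+\delta)\mathbf y+\delta\mathbf 1.$$
If $\mathbf b$ bought $\mathbf y$, then $\langle\mathbf b,\hat{\mathbf y}\rangle\ge1$, and for every remaining basket $\mathbf y'$,
$$\langle\mathbf b,\hat{\mathbf y}'\rangle\le(1+\delta)\langle\mathbf b,\mathbf y'\rangle+\delta\langle\mathbf b,\mathbf 1\rangle\le\lambda\langle\mathbf b,\hat{\mathbf y}\rangle.$$
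So the new outcome is $\lambda$-admissible, and it uses at most $\lambda\mathbf 1$.

Lower the payments until the total for each grid point is a multiple of $1/(NK)$. This loses at most another $1/N$. Finally, divide all payments by $\lambda$. The lots of the resulting outcome form a listed packaging $P'$, and Lemma 4.2 gives
$$C(P')\ge\lambda^{-N-1}\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)\ge1-\frac{2(N+1)}{N^2}-\frac3N\ge1-\frac6N\ge1-\varepsilon.\qquad∎$$

Unless $\mathrm P=\mathrm{NP}$, neither the restriction to fixed $n$ nor the loss of $\varepsilon$ can be removed.

**Theorem 4.3.** *Consider fixed-supply instances with rational data.*

*(a) If $n$ is part of the input, then for every constant $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish $R^*(\mathbf s)\ge(2-\varepsilon)R(\mathbf s)$ from $R^*(\mathbf s)\le(1+\varepsilon)R(\mathbf s)$. Consequently, approximating $R^*(\mathbf s)$ within any constant factor below $2$ is NP-hard.*

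*(b) For $n=2$, it is NP-hard to decide whether $R^*(\mathbf s)$ is at least a given rational number.*

The two parts are proved in Appendices B and C.

**Remark.** The menu returned by Algorithm 1 has at most $K=\big(O(\varepsilon^{-2}\log(2n/\varepsilon))\big)^n$ baskets, however many bids there are. The list has at most $\binom{NK+K}{K}$ entries. This is a constant for fixed $n$ and $\varepsilon$, but it is too large for the algorithm to be practical as stated.

## 5 Conclusion

With a fixed supply of $n$ goods, the freedom to sell baskets is worth a factor of exactly $2-1/n$ in the most favorable case. Almost all of the available revenue can be obtained in polynomial time when $n$ is fixed. When $n$ is unbounded, even recognizing a large gain is NP-hard. We leave open whether a fully polynomial approximation scheme exists for fixed $n$, and what the largest gain is for other cost functions, such as separable quadratic ones.

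## Appendix A. Proof of Proposition 3.4

For a bid $\mathbf b\ne0$, let $i$ minimize $c_i/b_i$ among the goods with $b_i>0$. Every basket that $\mathbf b$ buys costs the seller
$$\langle\mathbf c,\mathbf y\rangle\ge(c_i/b_i)\langle\mathbf b,\mathbf y\rangle\ge c_i/b_i.$$
So $\mathbf b$ contributes at most $\beta(\mathbf b)\max\{0,1-c_i/b_i\}$ to the revenue. If this amount is positive, the seller earns at least as much by offering only good $i$, at price $b_i$. Summing over the $m$ bids gives the upper bound.

For the lower bound, we dilute the first good with the second, in the spirit of the damaged goods of Deneckere and McAfee (1996). Let $\mathbf c=(1,1)$ and $\delta\in(0,1/2)$. For $j=1,\dots,m$, put
$$\mu_j=\delta^{2m-j},\qquad\theta_j=\delta^{2m-2j},\qquad\mathbf b^j=\frac{(1,\,1-\theta_j)}{1-\mu_j},\qquad\beta(\mathbf b^j)=\frac1{\mu_j}.$$
Define the basket $\mathbf y^j\ge0$ by $y^j_2=\delta^{j+1}$ and $|\mathbf y^j|=1-(1-\delta)\mu_j$. Then
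$$(1-\mu_l)\langle\mathbf b^l,\mathbf y^j\rangle=1-(1-\delta)\mu_j-\theta_l\delta^{j+1}.$$
For $l=j$ the right-hand side equals $1-\mu_l$. For $l\ne j$ it is at most $1-\mu_l$, because $(1-\delta)\mu_j\ge\mu_l$ if $l<j$, and $\theta_l\delta^{j+1}\ge\mu_l$ if $l>j$. It is therefore envy-free for each $\mathbf b^j$ to spend its budget on $\mathbf y^j$. The revenue is $(1-\delta)m$.

In an ordinary outcome, good 2 contributes no positive revenue, since $\theta_j\ge\mu_j$ implies $b^j_2\le1$. The bid $\mathbf b^j$ buys good 1 only if $1-1/p_1\le\mu_j$. If $j$ is the smallest index of a bid that buys it, the revenue is at most $\mu_j\sum_{l\ge j}1/\mu_l\le1/(1-\delta)$. The ratio is thus at least $(1-\delta)^2m$, which tends to $m$ as $\delta\to0$. ∎

## Appendix B. Proof of Theorem 4.3(a)

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; for regularity see Feige, 1998). An instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling $\ell$ assigns labels from $\Sigma$ to $U$ and from $\Sigma'$ to $V$. It satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can.

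We first restate this in terms of random sets. Similar tests appear in the hardness of learning monomials (Feldman et al., 2009). A partial labeling $\ell$ of $U$ *meets* a set $F\subseteq U\times\Sigma$ if $(u,\ell(u))\in F$ for some $u$.

**Lemma B.1.** *For every $\eta\in(0,1)$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a finite set $U$ and an explicitly listed distribution of sets $F\subseteq U\times\Sigma$, distinguish between these cases:*

*YES: some labeling of all of $U$ meets $F$ with probability at most $\eta$.*

*NO: every labeling of at least $\eta|U|$ vertices meets $F$ with probability at least $1-\eta$.*

*Proof.* Put $r=\lceil(4/\eta)\ln(1/\eta)\rceil$, $k=\lceil r/\eta\rceil$ and $\delta=\eta/(2k)$, and start from Label Cover with this $\delta$. Choose $v\in V$ uniformly, and choose $Q\subseteq\Sigma'$ by including each label independently with probability $1/k$. Let
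$$F_0=\{(u,a):uv\in E,\ \pi_{uv}(a)\in Q\}.$$
Let $F$ be the union of $r$ independent copies of $F_0$. Its distribution can be listed in polynomial time.

A labeling that satisfies all edges meets $F_0$ with probability $1/k$. So it meets $F$ with probability at most $r/k\le\eta$.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied, and let $\ell$ label at least $\eta|U|$ vertices of $U$. For $v\in V$, let $\alpha_v$ be the fraction of its neighbors that are labeled, and let $n_v$ be the number of distinct labels $\pi_{uv}(\ell(u))$ that they produce. By regularity, $\mathbb E[\alpha_v]\ge\eta$.

Giving each $v$ the most frequent of these labels shows that $\mathbb E[\alpha_v\,1_{n_v<k}]\le k\delta=\eta/2$. Hence $n_v\ge k$ with probability at least $\eta/2$. It follows that $\ell$ meets $F_0$ with probability at least $(\eta/2)(1-1/e)\ge\eta/4$. So it misses $F$ with probability at most $(1-\eta/4)^r\le\eta$. ∎

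*Proof of Theorem 4.3(a).* Fix a rational $\eta>0$ with $3\eta\le\varepsilon$ and $(2-\eta)/(1+3\eta)\ge2-\varepsilon$. Take an instance from Lemma B.1, and put
$$q=|\Sigma|,\qquad h=\lceil(q/\eta)\ln(1/\eta)\rceil,\qquad M=\lceil qh/\eta\rceil.$$

*Goods.* There is a good $(u,g)$ for each $u\in U$ and $g\in\{1,\dots,M\}^\Sigma$. These goods have equal supplies that sum to $1$. One further good $*$ has supply $\eta$. As in the partition systems of Feige (1998), each label $a$ partitions the goods of $u$ into *slices*
$$S(u,a,i)=\{(u,g):g_a=i\},\qquad i=1,\dots,M.$$

*Bids.* Each slice has a *low* bid, with value $1$ on the slice, value $0$ elsewhere, and budget $1/(|U|M)$. This budget equals the supply of the slice.

For the *high* bids, draw $F$ and, independently, a tuple $I$ of $h$ independent uniform indices from $\{1,\dots,M\}$. Let $H(F,I)$ consist of the good $*$ and all slices $S(u,a,i)$ with $(u,a)\in F$ and $i\in I$. For each pair $(F,I)$ there is a bid with value $1/\eta$ on $H(F,I)$ and $0$ elsewhere. Its budget is the probability of the pair, so the high budgets sum to $1$.

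The instance has polynomial size. Moreover, $R(\mathbf s)\ge1$. To see this, price all goods at $1$, let the low bids of one fixed label buy their slices, and apply Lemma 4.2.

*The YES case.* Let $\ell$ be the given labeling. The slices $S(u,\ell(u),i)$ partition all goods except $*$. For each of them, offer the basket that is uniform on the slice and has $|\mathbf y|=1$, and let the slice's low bid spend its budget on it. Also offer the basket $\eta\mathbf e_*$.

Suppose that $\ell$ misses $F$. Among the goods of $u$, the set $H(F,I)$ is then a union of at most $qh$ slices with labels other than $\ell(u)$. These cover at most a fraction $qh/M\le\eta$ of any slice $S(u,\ell(u),i)$. So the high bid of $(F,I)$ values every slice basket at no more than $1$, while it values $\eta\mathbf e_*$ at $1$. Let all such high bids spend their budgets on $\eta\mathbf e_*$, and let the remaining bids pay nothing.

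This outcome is $1$-admissible, respects the supply, and has total payment at least $2-\eta$. By Lemma 4.2, $R^*(\mathbf s)\ge2-\eta$.

*The NO case.* Consider any envy-free outcome that respects the supply. Call a slice *active* if its low bid pays a positive amount. A low bid pays at most the quantity that it receives from its slice. So the total payment $L$ of the low bids is at most the supply of the union of the active slices. If $L\le2\eta$, the revenue is at most $1+2\eta$.

Otherwise, at least $\eta|U|$ vertices have at least $\eta M$ active slices each. Give each such vertex a label with at least $\eta M/q$ active slices. This partial labeling meets $F$ with probability at least $1-\eta$. When it meets $F$ in a pair $(u,a)$, the tuple $I$ contains the index of an active slice of $(u,a)$ with probability at least $1-(1-\eta/q)^h\ge1-\eta$. Hence $H(F,I)$ contains an active slice, except for high bids of total budget at most $2\eta$.

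If $H(F,I)$ contains an active slice, some basket on the menu contains at least one unit of goods from $H(F,I)$. By envy-freeness, the high bid then buys only baskets with $|\mathbf y|\ge1$. Thus all low bids and all non-exceptional high bids pay at most the quantity that they receive. The total supply is $1+\eta$, so $R^*(\mathbf s)\le1+3\eta$.

*Comparison with $R(\mathbf s)$.* The reduction computes $R(\mathbf s)$ in polynomial time. If $R(\mathbf s)>1+3\eta$, we are in the YES case, and the reduction instead outputs the tight instance of Theorem 3.1 with $n\ge1/\varepsilon$. Otherwise $1\le R(\mathbf s)\le1+3\eta$. The ratio $R^*(\mathbf s)/R(\mathbf s)$ is then at least $2-\varepsilon$ in the YES case and at most $1+\varepsilon$ in the NO case. Since $R(\mathbf s)$ is computable in polynomial time and $\varepsilon$ is arbitrary, the inapproximability follows. ∎

## Appendix C. Proof of Theorem 4.3(b)

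We reduce from Subset Sum. Let $\omega_1,\dots,\omega_k$ be positive integers with $k\ge2$ and sum $\Omega$, and let $\tau\in\{1,\dots,\Omega\}$ be the target. The construction is a chain of incentive constraints as in Mussa and Rosen (1978). Serving an additional bid forces the seller to improve the basket of another bid, which acts as a fixed charge.

*Construction.* Put $\eta=1/(100k^2\Omega^2)$. For $j=0,\dots,k$, let
$$\theta_j=j/k,\qquad\mathbf a^j=(1,1-\theta_j),\qquad r_j=1-\theta_j/2+\theta_j^2/4.$$
The differences $r_j-r_{j+1}$ lie in $[1/(4k^2),1/(2k)]$, and the second differences of $r$ equal $1/(2k^2)$.

For a sequence $v=(v_0,\dots,v_k)$, define the linear forms
$$c_j(v)=(j+1)v_j-jv_{j+1},\qquad x_j(v)=k(v_j-v_{j+1})\qquad(j<k),$$
together with $c_k(v)=v_k$ and $x_k(v)=0$. Let $\mathbf y^j(v)=(c_j(v)-x_j(v),\,x_j(v))$. Then $|\mathbf y^j(v)|=c_j(v)$ and
$$\langle\mathbf a^l,\mathbf y^j(v)\rangle=v_j+(\theta_j-\theta_l)\,x_j(v).\tag{3}$$
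If $v$ is convex and decreasing, (3) is at most $v_l$, with equality for $l=j$. Taking $v=r$ and $l=0$ gives $3/4\le c_j(r)\le1$.

For $j=0,\dots,k$ there is a *main* bid $\mathbf a^j/r_j$. Its budget is $\beta_j=1$ for $j<k$, and $\beta_k=k+1$. Put $B=\sum_j\beta_j$. Comparing coefficients shows that
$$\sum_{j=0}^k\beta_jc_j(v)=v_0+2\sum_{j=1}^kv_j.\tag{4}$$
For $j=1,\dots,k$ there is an *optional* bid $\mathbf a^j/(r_j+d_j)$ with budget $\eta\omega_j$, where
$$d_j=\eta\omega_j\big(2-c_j(r)\big)/2\in(0,\eta\omega_j].$$
The supply is
$$\mathbf s=\sum_{j=1}^k\beta_j\,\mathbf y^j(r)+\Big(1+2\eta\tau+\frac\eta4\Big)\Big(\frac14,\frac34\Big),$$
so that
$$|\mathbf s|=\sum_{j=0}^k\beta_jc_j(r)+2\eta\tau+\frac\eta4.\tag{5}$$
Write $\omega(J)=\sum_{j\in J}\omega_j$. We show that $R^*(\mathbf s)\ge B+\eta\tau$ if and only if $\omega(J)=\tau$ for some $J$.

*From a subset to an outcome.* Suppose $\omega(J)=\tau$. Let $\Delta_j=d_j$ for $j\in J$ and $\Delta_j=0$ otherwise, and put $v=r+\Delta$. Since $0\le\Delta_j\le\eta\Omega\le1/(100k^2)$, the sequence $v$ is convex and decreasing. Also $0\le x_j(v)\le3/4\le c_j(v)$, so each $\mathbf y^j(v)$ is a basket.

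Let each main bid $j\ge1$ and each optional bid $j\in J$ spend its budget on $\mathbf y^j(v)$. Let $\mathbf z$ be $\mathbf s$ minus the bundle that they use. By (4), (5) and $2d_j+\eta\omega_jc_j(r)=2\eta\omega_j$,
$$|\mathbf z|=1+\frac\eta4-\sum_{j\in J}\eta\omega_jc_j(\Delta).$$
The last sum has absolute value at most $k\eta^2\Omega^2\le\eta/100$, so $1\le|\mathbf z|\le1.01$. Furthermore,
$$z_2=\frac34\Big(1+2\eta\tau+\frac\eta4\Big)-k(\Delta_1-\Delta_k)-\sum_{j\in J}\eta\omega_jx_j(v)\in[0.7,\,0.8].$$
Thus $\mathbf z\ge0$, and the basket $\mathbf w=\mathbf z/|\mathbf z|$ satisfies $\mathbf w\le\mathbf z$ and $w_2\ge1/2$. Let main bid $0$ spend its budget on $\mathbf w$. We have $\langle\mathbf a^0,\mathbf w\rangle=1=v_0$ and $\langle\mathbf a^l,\mathbf w\rangle\le1-\theta_l/2\le v_l$ for all $l$.

By this and (3), the maximum of $\langle\mathbf a^l,\cdot\rangle$ over the menu is $v_l$, and every paying bid attains it. Optional bids outside $J$ value every basket below $1$. The outcome is therefore envy-free, respects the supply, and earns $B+\eta\tau$.

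*From an outcome to a subset.* Suppose $R^*(\mathbf s)\ge B+\eta\tau$. Take an envy-free outcome that respects the supply and earns at least $B+\eta\tau-\eta/4$. Let $t_j$ and $t'_j$ be the payments of the main and optional bids, with $t'_0=0$. Put $D=B-\sum_jt_j$ and $W=\sum_jt'_j$. Then
$$W-D\ge\eta\tau-\eta/4\qquad\text{and}\qquad0\le D\le W\le\eta\Omega<1.\tag{6}$$

Let $v_j=\max_{\mathbf y\in Y}\langle\mathbf a^j,\mathbf y\rangle$, $\Delta=v-r$ and $J=\{j:t'_j>0\}$. By (6), every main bid pays a positive amount, so $\Delta\ge0$. Likewise $\Delta_j\ge d_j$ for $j\in J$.

A basket $\mathbf y$ bought by a bid with index $j$ has $\langle\mathbf a^j,\mathbf y\rangle=v_j$, and therefore $|\mathbf y|\ge c_j(v)$. For $j<k$ this follows from $(j+1)\mathbf a^j-j\mathbf a^{j+1}=(1,1)$, and for $j=k$ from $\mathbf a^k=(1,0)$. Hence
$$|\mathbf s|\ge\sum_j(t_j+t'_j)\,c_j(r)+\sum_j(t_j+t'_j)\,c_j(\Delta).\tag{7}$$

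Since $c_j(r)\le1$, the first sum in (7) is at least $\sum_j\beta_jc_j(r)-D+\sum_{j\in J}t'_jc_j(r)$.

In the second sum, each weight $t_j+t'_j$ differs from $\beta_j$ by at most $\eta\Omega$. By (4), the coefficient of $\Delta_j$ is therefore at least $2-2k\eta\Omega>0$ for $j\ge1$, and the coefficient of $\Delta_0$ is $t_0\ge0$. So the second sum is at least
$$2\sum_{j\in J}d_j-2k\eta^2\Omega^2\ge2\sum_{j\in J}d_j-\eta/4.$$

For $j\in J$ we also have
$$2d_j+t'_jc_j(r)=2\eta\omega_j-(\eta\omega_j-t'_j)\,c_j(r)\ge\eta\omega_j+t'_j.$$
Inserting these bounds into (7) and using (5) and (6), we obtain
$$2\eta\tau+\frac\eta4\ge\eta\,\omega(J)+W-D-\frac\eta4\ge\eta\,\omega(J)+\eta\tau-\frac\eta2.$$
Thus $\omega(J)\le\tau+3/4$. On the other hand, $\eta\,\omega(J)\ge W\ge\eta\tau-\eta/4$. As $\omega(J)$ is an integer, it equals $\tau$. ∎
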